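\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lmap}{\mathcal{L}_{\mathrm{MAP}}}
\newcommand{\Lsamp}{\mathcal{L}_{\mathrm{samp}}}

\title{Why the kernels interpolate: a short proof for deep linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aitchison (2020) found that the learned kernels in a deep linear network move geometrically from the input kernel towards the output kernel, under both MAP inference and posterior sampling.
Existing derivations solve matrix stationarity equations, so a complete proof along those lines must also show that an optimum exists and decide which solution it is.
We give a simpler proof.
In a basis that diagonalises the input and output kernels, Cholesky factors turn both problems into one problem about a product of triangular matrices.
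We solve it by completing the square and using $\log u\le u-1$.
The resulting inequality gives the existence, uniqueness and form of the optimum at once, for arbitrary widths.
It also shows that the exact Bayesian posterior concentrates on that optimum.
\end{abstract}

Deep linear networks are one of the few settings in which representation learning can be worked out exactly.
\citet{aitchison2020} used them to explain why a finite Bayesian network can adapt its kernels to the labels, while an infinitely wide network with a fixed number of outputs cannot.
The central result of that paper is a set of formulae for the learned kernel at each layer, which we collect as Theorem~\ref{thm:main}.
Under MAP inference, the kernels interpolate between the input kernel and the output kernel at any width.
Under sampling, the distance they travel depends on the ratio of the width to the number of outputs.

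These formulae are usually obtained by differentiating an objective with respect to each kernel \citep{aitchison2020,yang2023}.
However, the objective is not concave, its domain is open and unbounded, and the resulting matrix equation can have many roots.
Turning the calculation into a proof therefore takes further arguments about the boundary and about the choice of root.

Here, we replace the calculation and these further arguments by a direct comparison of every candidate with the claimed optimum.
The key observation is that the diagonal of a product of triangular matrices is the product of their diagonals.
We begin with a toy example with one datapoint, which contains the scalar part of the argument.
We then set up the network, briefly recall the prior, and state the results on the posterior.
The whole proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}.
It uses only the spectral theorem, the Cholesky decomposition and facts about functions of one real variable.

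\section{Toy example}

Consider a single datapoint, so that the kernels $K_0,\dots,K_{L+1}$ are positive numbers, and take all widths to be equal.
The input kernel $K_0=1$ and the output kernel $K_{L+1}=\lambda$ are fixed.
In terms of the gain of each layer, $b_\ell=\sqrt{K_\ell/K_{\ell-1}}$, MAP inference solves
\begin{equation}
  \text{minimise}\quad \sum_{\ell=1}^{L+1} b_\ell^2
  \qquad\text{subject to}\quad \prod_{\ell=1}^{L+1} b_\ell^2=\lambda .
\end{equation}
By the inequality of arithmetic and geometric means, the gains must be equal, so $K_\ell=\lambda^{\ell/(L+1)}$.

With several datapoints, the obstacle is that the kernels need not commute.
We can diagonalise the first and the last, but not all those in between.
Critically, we do not need to.
The gains can always be made \emph{triangular}.
Their diagonal entries then obey the constraint above, and their off-diagonal entries only add to the cost.

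\section{Deep linear networks as chains of kernels}

We take $P$ datapoints and $L\ge1$ hidden layers.
The inputs are $A_0\in\mathbb{R}^{P\times N_0}$, and for $\ell=1,\dots,L+1$ the activations and kernels are
\begin{equation}
  A_\ell=A_{\ell-1}W_\ell\in\mathbb{R}^{P\times N_\ell},
  \qquad K_\ell=\tfrac1{N_\ell}A_\ell A_\ell^T ,
\end{equation}
with $K_0=\tfrac1{N_0}A_0A_0^T$.
Under the prior, the weights are independent, and the entries of $W_\ell$ are $\mathcal N(0,1/N_{\ell-1})$.
Thus, given the earlier layers, the columns of $A_\ell$ are IID $\mathcal N(0,K_{\ell-1})$.
We write $Y=N_{L+1}$ for the number of outputs.
As in \citet{aitchison2020}, $K_0$ is positive definite, the hidden widths are at least $P$, and there is no output noise.
The same chain of kernels describes a linear infinite network with bottlenecks of widths $N_\ell$.

\section{The prior view on the kernels}

Before seeing the labels, the kernels fluctuate around $K_0$.
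With $\alpha=\prod_{n\le\ell}(1+2/N_n)$ and $\beta=\prod_{n\le\ell}(1-1/N_n)$, the products running over $n\ge1$, we have (Appendix~\ref{app:prior})
\begin{equation}
  \label{eq:prior}
  \operatorname{Cov}\big[K^\ell_{ij},K^\ell_{kl}\big]
  =\tfrac{\alpha+2\beta-3}{3}\,K^0_{ij}K^0_{kl}
  +\tfrac{\alpha-\beta}{3}\big(K^0_{ik}K^0_{jl}+K^0_{il}K^0_{jk}\big).
\end{equation}
For equal widths $N$ and fixed $\ell$, the two coefficients are $O(N^{-2})$ and $\ell/N+O(N^{-2})$.
This is the depth-over-width law of \citet{aitchison2020}.
The calculation is standard, and the rest of the paper does not depend on it.

\section{The posterior view on the kernels}

Observing the labels fixes $A_{L+1}$, and hence the output kernel $K_{L+1}$, which we take to be positive definite for now.
\citet{aitchison2020} describes learning by two objectives, both functions of positive definite $K_1,\dots,K_L$:
\begin{align}
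  \Lmap&=-\tfrac12\sum_{\ell=1}^{L+1}N_\ell\tr\big(K_{\ell-1}^{-1}K_\ell\big),\\
  \Lsamp&=\Lmap+\tfrac12\sum_{\ell=1}^{L}(N_\ell-Y)\log\big|K_{\ell-1}^{-1}K_\ell\big| .
\end{align}
Up to a constant, the first is the log prior density of the smallest weights that produce given activations.
The second is the objective for Langevin sampling.
Its original form is $\Lmap+\frac12\sum_{\ell=1}^{L+1}N_\ell\log|K_{\ell-1}^{-1}K_\ell|$, from which we have subtracted the constant $\frac Y2\log|K_0^{-1}K_{L+1}|$.

The solutions are expressed through $\Gamma=K_{L+1}K_0^{-1}$, which is diagonalisable with positive eigenvalues.
Powers and other functions of such a matrix act on its eigenvalues.

\begin{theorem}[\citealp{aitchison2020}]
\label{thm:main}
Each of the two objectives has exactly one maximiser.
\begin{enumerate}
\item[(a)] The maximiser of $\Lmap$ is
\begin{equation}
  \label{eq:map}
  K_\ell=\left(\frac{N_{\ell<}}{N_{\le\ell}}\right)^{\frac{\ell(L+1-\ell)}{L+1}}\Gamma^{\ell/(L+1)}K_0 ,
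\end{equation}
where $N_{\le\ell}$ is the geometric mean of $N_1,\dots,N_\ell$, and $N_{\ell<}$ is that of $N_{\ell+1},\dots,N_{L+1}$.

\item[(b)] At the maximiser of $\Lsamp$, the ratios $T_\ell=K_\ell K_{\ell-1}^{-1}$ satisfy $N_{\ell+1}(T_{\ell+1}-I)=N_\ell(T_\ell-I)$.
If $N_1=\dots=N_L=N$, then for $\ell\le L$,
\begin{equation}
  \label{eq:samp}
  K_\ell=t(\Gamma)^\ell K_0=\big(K_LK_0^{-1}\big)^{\ell/L}K_0 ,
\end{equation}
where $t(\lambda)$ is the unique positive root of
\begin{equation}
  \label{eq:root}
  t^L\big(1+\tfrac NY(t-1)\big)=\lambda .
\end{equation}

\item[(c)] The kernel in Eq.~\eqref{eq:samp} equals $\Gamma^{\ell/(L+1)}K_0$ when $N=Y$.
It tends to $K_0$ as $N/Y\to\infty$, and to $\Gamma^{\ell/L}K_0$ as $N/Y\to0$.
\end{enumerate}
\end{theorem}

The original link between $\Lsamp$ and sampling is a calculation of the Langevin drift at large width.
We do not need that calculation, because the inequality behind Theorem~\ref{thm:main} applies directly to the exact posterior (Appendix~\ref{app:conc}).

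\begin{theorem}
\label{thm:conc}
Fix $P$, $L$, $K_0$ and $K_{L+1}$, and let all hidden widths equal $N$.
Suppose that $N\to\infty$, $N/Y\to\rho\in[0,\infty]$ and $(\log Y)/N\to0$.
Then under the posterior, each hidden kernel converges in probability to Eq.~\eqref{eq:samp} with $N/Y$ replaced by $\rho$.
For $\rho=0$ or $\rho=\infty$, this means the corresponding limit in Theorem~\ref{thm:main}(c).
\end{theorem}

The last hypothesis is automatic when $\rho>0$, and only excludes exponentially many outputs when $\rho=0$.

Finally, one-hot labels usually give a singular $K_{L+1}$, and the proof covers this case too (Appendix~\ref{app:sing}).
Part~(a) still holds, provided we allow singular hidden kernels.
Part~(b) and the limit $N/Y\to\infty$ hold when the hidden widths exceed $Y$, and Theorem~\ref{thm:conc} holds when $\rho>1$.
If a hidden width is below $Y$, then $\Lsamp$ is unbounded and there is no maximiser.

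\section{Related work}

The formulae in Theorem~\ref{thm:main} are due to \citet{aitchison2020}.
The closest later work is that of \citet{yang2023}.
They obtain the sampling objective as a limit of the log-posterior, argue that the posterior concentrates when the maximiser is unique, and use the stationarity equations to prove unimodality for linear kernels.
\citet{zavatone2021} solve the stationarity equation for one hidden layer as an algebraic Riccati equation.
Recently, \citet{gawade2026} reduced related equations, which include biases and noise, to scalar ones for inputs and solutions with a permutation symmetry.
In contrast, we never form a stationarity equation or assume any symmetry of the solution.

After whitening the inputs, the MAP problem is closely related to the variational formula for Schatten quasi-norms.
That formula can be proved from a H\"older inequality for singular values \citep[see][]{kamber2026}.
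Our argument needs no singular value inequalities, and it treats the log-determinants in the sampling objective in the same step.

The ingredients of our proof are classical.
Maximising $\log|K|-\tr K$ over a \emph{single} matrix by passing to a triangular factor is a textbook route to the maximum-likelihood covariance \citep[Lemma~3.2.2]{anderson2003}.
Summing $\log u\le u-1$ is a familiar proof of the inequality of arithmetic and geometric means.
Products of random Cholesky factors were used to study deep linear networks by \citet{bassetti2024}, and Appendix~\ref{app:conc} ends with a version of Laplace's method.
Our contribution is to apply the triangular argument to the whole chain at once, in a basis that diagonalises both of its ends (Lemma~\ref{lem:key}).
We are not aware of an earlier proof of Theorem~\ref{thm:main} by this route.

\section{Conclusions}

We have shown that kernel interpolation in deep linear networks follows from one inequality for products of triangular matrices.
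MAP inference, the sampling objective and the exact posterior differ only in the coefficients of the logarithms in that inequality.
In each case the optimal factors are diagonal, so each eigenvalue of $K_{L+1}K_0^{-1}$ is shared out among the layers just as it would be for a single datapoint.

\begin{thebibliography}{9}
\bibitem[Aitchison(2020)]{aitchison2020}
L.~Aitchison. Why bigger is not always better: on finite and infinite neural networks. \emph{ICML}, 2020. arXiv:1910.08013.

\bibitem[Anderson(2003)]{anderson2003}
T.~W. Anderson. \emph{An Introduction to Multivariate Statistical Analysis}. Wiley, third edition, 2003.

\bibitem[Bassetti et~al.(2024)]{bassetti2024}
F.~Bassetti, L.~Ladelli and P.~Rotondo. Proportional infinite-width infinite-depth limit for deep linear neural networks. arXiv:2411.15267, 2024.

\bibitem[Gawade et~al.(2026)]{gawade2026}
P.~Gawade, K.~Fischer, G.~Wolf and E.~Szczurek. A closed form depth-width law for neural collapse in deep linear networks. arXiv:2610.21820, 2026.

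\bibitem[Kamber and Parhi(2026)]{kamber2026}
A.~Kamber and R.~Parhi. On the loss landscape geometry of regularized deep matrix factorization: uniqueness and sharpness. arXiv:2603.27072, 2026.

\bibitem[Muirhead(1982)]{muirhead1982}
R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem[Yang et~al.(2023)]{yang2023}
A.~X. Yang, M.~Robeyns, E.~Milsom, B.~Anson, N.~Schoots and L.~Aitchison. A theory of representation learning gives a deep generalisation of kernel methods. \emph{ICML}, 2023. arXiv:2108.13097.

\bibitem[Zavatone-Veth and Pehlevan(2021)]{zavatone2021}
J.~A. Zavatone-Veth and C.~Pehlevan. Depth induces scale-averaging in overparameterized linear Bayesian neural networks. arXiv:2111.11954, 2021.
\end{thebibliography}

\appendix

\section{The kernels under the prior}
\label{app:prior}

Let $m_1,m_2,m_3$ be the expectations of $K_{ij}K_{kl}$, $K_{ik}K_{jl}$ and $K_{il}K_{jk}$ at a given layer.
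By the formula for Gaussian fourth moments, layer $n$ replaces $m_1$ by $m_1+(m_2+m_3)/N_n$, and acts symmetrically on $m_2$ and $m_3$.
It therefore multiplies their sum by $1+2/N_n$ and their differences by $1-1/N_n$.
Writing $3m_1=(m_1+m_2+m_3)+(m_1-m_2)+(m_1-m_3)$ and using $\E K_\ell=K_0$ gives Eq.~\eqref{eq:prior}.

\section{The learned kernels: proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Reparameterising by triangular factors}

Write $K_0^{-1/2}K_{L+1}K_0^{-1/2}=Q\Lambda Q^T$, with $Q$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_P)$, and set $M=K_0^{1/2}Q$.
Then
\begin{equation}
  K_0=MM^T,\qquad K_{L+1}=M\Lambda M^T,\qquad \Gamma=M\Lambda M^{-1}.
\end{equation}
Let $C_\ell$ be the lower-triangular Cholesky factor of $M^{-1}K_\ell M^{-T}$, so that $C_0=I$ and $C_{L+1}=\Lambda^{1/2}$, and put $B_\ell=C_{\ell-1}^{-1}C_\ell$.
Choosing the hidden kernels is then equivalent to choosing a \emph{factorisation}
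\begin{equation}
  B_1B_2\cdots B_{L+1}=\Lambda^{1/2}
\end{equation}
into lower-triangular matrices with positive diagonal entries, which we denote $b_{\ell i}=(B_\ell)_{ii}$.
As the factors are triangular,
\begin{equation}
  \label{eq:diag}
  \prod_{\ell=1}^{L+1}b_{\ell i}=\sqrt{\lambda_i}\qquad\text{for each }i .
\end{equation}

With $G=MC_{\ell-1}$, we have $K_{\ell-1}^{-1}K_\ell=G^{-T}B_\ell B_\ell^TG^T$.
This matrix has trace $\|B_\ell\|^2$, in the Frobenius norm, and determinant $\prod_i b_{\ell i}^2$.
Thus, both objectives have the form $-F/2$, where
\begin{equation}
  \label{eq:F}
  F(B)=\sum_{\ell=1}^{L+1}\Big(N_\ell\|B_\ell\|^2-2\sum_{i=1}^P c_{\ell i}\log b_{\ell i}\Big),
\end{equation}
with $c_{\ell i}=0$ for MAP inference and $c_{\ell i}=N_\ell-Y$ for sampling.

\subsection{Completing the square}

Take any real coefficients $c_{\ell i}$.
For each $i$, choose $s_i>-\min_\ell c_{\ell i}$ such that
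\begin{equation}
  \label{eq:s}
  \prod_{\ell=1}^{L+1}\frac{c_{\ell i}+s_i}{N_\ell}=\lambda_i .
\end{equation}
This is possible because the product increases continuously from $0$ to $\infty$ on that range.
The diagonal matrices $D_\ell$ with entries $d_{\ell i}=\sqrt{(c_{\ell i}+s_i)/N_\ell}$ then form a factorisation, $D$.

\begin{lemma}
\label{lem:key}
Every factorisation $B$ satisfies
$F(B)\ge F(D)+\sum_{\ell=1}^{L+1}N_\ell\|B_\ell-D_\ell\|^2$.
\end{lemma}

\begin{proof}
Put $u_{\ell i}=b_{\ell i}/d_{\ell i}$, so that $\prod_\ell u_{\ell i}=1$ by Eq.~\eqref{eq:diag}.
As $D_\ell$ is diagonal,
$\|B_\ell\|^2-\|D_\ell\|^2-\|B_\ell-D_\ell\|^2=2\sum_i d_{\ell i}^2(u_{\ell i}-1)$.
Using $N_\ell d_{\ell i}^2=c_{\ell i}+s_i>0$ and then $u-1\ge\log u$,
\begin{align}
  F(B)-F(D)-\sum_\ell N_\ell\|B_\ell-D_\ell\|^2
  &=2\sum_{\ell,i}\big[(c_{\ell i}+s_i)(u_{\ell i}-1)-c_{\ell i}\log u_{\ell i}\big]
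  \label{eq:terms}\\
  &\ge2\sum_i s_i\sum_\ell\log u_{\ell i}=0. \notag\qedhere
\end{align}
\end{proof}

Hence $D$ is the unique minimiser of $F$.
Each objective therefore has exactly one maximiser, namely
\begin{equation}
  \label{eq:opt}
  K_\ell=MD_1^2\cdots D_\ell^2M^T,\qquad\text{for which}\qquad T_\ell=MD_\ell^2M^{-1}.
\end{equation}
It remains to substitute the two sets of coefficients.

\subsection{MAP inference}

With $c_{\ell i}=0$, Eq.~\eqref{eq:s} gives $s_i=\bar N\lambda_i^{1/(L+1)}$, where $\bar N$ is the geometric mean of $N_1,\dots,N_{L+1}$.
Thus $T_\ell=(\bar N/N_\ell)\,\Gamma^{1/(L+1)}$, and
$K_\ell=(\bar N/N_{\le\ell})^\ell\,\Gamma^{\ell/(L+1)}K_0$.
As $\bar N^{L+1}=N_{\le\ell}^{\ell}N_{\ell<}^{L+1-\ell}$, this is Eq.~\eqref{eq:map}, which proves~(a).

\subsection{Sampling}

With $c_{\ell i}=N_\ell-Y$, the quantity $N_\ell(d_{\ell i}^2-1)=s_i-Y$ does not depend on $\ell$, which gives the recursion for $T_\ell$.
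If the hidden widths all equal $N$, then $d_{1i}^2,\dots,d_{Li}^2$ have a common value $t>0$, and $d_{L+1,i}^2=1+\frac NY(t-1)$.
So Eq.~\eqref{eq:s} is Eq.~\eqref{eq:root} with $\lambda=\lambda_i$, or equivalently
\begin{equation}
  \label{eq:balance}
  \tfrac NY(t-1)=\lambda_i t^{-L}-1 .
\end{equation}
The left side increases with $t$ and the right side decreases, so the positive root is unique.
Thus $T_1=\dots=T_L=t(\Gamma)$, which proves~(b).

If $N=Y$, Eq.~\eqref{eq:balance} reads $t^{L+1}=\lambda_i$.
For any $N/Y$, its two sides have the same sign, so $t$ lies between $1$ and $\lambda_i^{1/L}$.
In particular, $t-1$ and $\lambda_it^{-L}-1$ stay bounded.
Hence $t\to1$ as $N/Y\to\infty$, and $t^L\to\lambda_i$ as $N/Y\to0$, which proves~(c). \qed

\section{The exact posterior: proof of Theorem~\ref{thm:conc}}
\label{app:conc}

We use Bartlett's decomposition \citep[Theorem~3.2.14]{muirhead1982}.
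If $V$ is a $P\times N$ matrix of IID standard Gaussians with $N\ge P$, then the Cholesky factor of $VV^T$ has independent entries.
Those below the diagonal are standard Gaussian, and the square of the $i$th diagonal entry is $\chi^2_{N-i+1}$.

Regard $M$ as a fixed matrix, and use $z=(B_1,\dots,B_L)$ as coordinates for the hidden kernels.
These range over an open subset of $\mathbb{R}^m$, where $m=LP(P+1)/2$, and they determine $B_{L+1}=(B_1\cdots B_L)^{-1}\Lambda^{1/2}$.
Under the prior, given the earlier layers, $V_\ell=(MC_{\ell-1})^{-1}A_\ell$ is standard Gaussian and $B_\ell B_\ell^T=V_\ell V_\ell^T/N$.
So $B_1,\dots,B_L$ are independent, with densities proportional to $e^{-N\|B_\ell\|^2/2}\prod_i b_{\ell i}^{N-i}$.
The likelihood is proportional to
\begin{equation}
  |K_L|^{-Y/2}e^{-\frac Y2\tr(K_L^{-1}K_{L+1})}
  \;\propto\; e^{-Y\|B_{L+1}\|^2/2}\prod_{\ell\le L}\prod_i b_{\ell i}^{-Y}.
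\end{equation}
Thus, the posterior density is exactly $p\propto e^{-F/2}$, with $c_{\ell i}=N-Y-i$ for $\ell\le L$ and $c_{L+1,i}=0$.
Writing $z_N=(D_1,\dots,D_L)$ for these coefficients, Lemma~\ref{lem:key} gives a Gaussian bound on the posterior,
\begin{equation}
  \label{eq:envelope}
  p(z)\le p(z_N)\,e^{-N\|z-z_N\|^2/2}.
\end{equation}

First, we locate $z_N$.
The common value $t$ of $d_{1i}^2,\dots,d_{Li}^2$ now solves
$\frac NY(t-1+\frac iN)=\lambda_it^{-L}-1$, so it lies between $1-i/N$ and $\lambda_i^{1/L}$.
Every limit point of $t$ is therefore positive.
It solves $\rho(t-1)=\lambda_it^{-L}-1$ if $\rho<\infty$, and equals $1$ if $\rho=\infty$.
By uniqueness of the root, $z_N$ converges to the point $z_\infty$ that corresponds to the kernels in the theorem.

Second, we bound $p(z_N)$.
The function $F$ is a linear combination of finitely many fixed smooth functions of $z$, with coefficients $O(N+Y)$.
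It is therefore $O(N+Y)$-Lipschitz on a fixed small ball around $z_\infty$.
So for large $N$, the density is at least a fixed positive multiple of $p(z_N)$ within distance $1/(N+Y)$ of $z_N$.
As $p$ integrates to one, $p(z_N)=O((N+Y)^m)$.

Integrating Eq.~\eqref{eq:envelope} now shows that for each $\varepsilon>0$, the posterior probability of $\|z-z_N\|>\varepsilon$ is
$O\big((N+Y)^me^{-N\varepsilon^2/4}\big)$.
This tends to zero because $\log Y=o(N)$.
The kernels are continuous functions of $z$, so the theorem follows. \qed

\section{Singular output kernels}
\label{app:sing}

Order the $\lambda_i$ with the positive ones first, and keep $C_{L+1}=\Lambda^{1/2}$.
We now allow $b_{\ell i}=0$ when $\lambda_i=c_{\ell i}=0$, omitting the corresponding logarithm from $F$.
Recall that $c_{L+1,i}=0$ in all three applications.

Suppose that $c_{\ell i}\ge0$ for every $\ell$ whenever $\lambda_i=0$.
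For such an $i$, take $s_i=0$, which solves Eq.~\eqref{eq:s}.
The $(\ell,i)$ term of Eq.~\eqref{eq:terms} is then absent if $c_{\ell i}=0$, because $d_{\ell i}=0$.
Otherwise, it is $c_{\ell i}(u_{\ell i}-1-\log u_{\ell i})\ge0$.
The terms with $\lambda_i>0$ are unchanged, so Lemma~\ref{lem:key} still holds.

\subsection{Sampling}

If all hidden widths exceed $Y$, then $D_1,\dots,D_L$ are invertible, and part~(b) follows as before with $t(0)=1-Y/N$.
This tends to $1$ as $N/Y\to\infty$.
In Appendix~\ref{app:conc}, a zero eigenvalue gives $t=1-(Y+i)/N$.
When $\rho>1$, this tends to $1-1/\rho>0$, and the rest of that proof is unchanged.
Conversely, suppose $N_\ell<Y$ and $\lambda_i=0$.
Sending $b_{\ell i}\to0$ in a diagonal factorisation then gives $F\to-\infty$, so $\Lsamp$ has no maximiser.

\subsection{MAP inference}

Here the hidden kernels may be singular.
The relation $A_\ell=A_{\ell-1}W_\ell$ requires the range of $K_\ell$ to lie in that of $K_{\ell-1}$, and the inverse in $\Lmap$ becomes the pseudo-inverse, $K_{\ell-1}^+$.
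Starting from $C_0=I$, set $G=MC_{\ell-1}$, choose a lower-triangular $B_\ell$ with non-negative diagonal such that $B_\ell B_\ell^T=G^+K_\ell(G^+)^T$, and put $C_\ell=C_{\ell-1}B_\ell$.
As $GG^+$ projects onto the range of $K_{\ell-1}=GG^T$, we obtain by induction
\begin{equation}
  K_\ell=MC_\ell C_\ell^TM^T,\qquad \|B_\ell\|^2=\tr\big(K_{\ell-1}^+K_\ell\big).
\end{equation}
In particular, $C_{L+1}C_{L+1}^T=\Lambda$.
The rows of $C_{L+1}$ with $\lambda_i=0$ vanish, and its leading block is the Cholesky factor of a positive diagonal matrix, so $C_{L+1}=\Lambda^{1/2}$.
Thus $B$ is a factorisation and $\Lmap=-F(B)/2$.
For the kernels in Eq.~\eqref{eq:map}, this construction returns $B=D$, so by Lemma~\ref{lem:key} they are again the unique maximiser.

\end{document}
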